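\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\begin{document}

\title{Deterministic Identification over Nonlinear Channels\\ with and without CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic identification over block fading channels is known to reach positive rates in the scale $n\log n$ without channel side information (CSI). We replace the unknown fading coefficient by an unknown bi-Lipschitz map $g$ on the input cube $[0,1]^d$, $d\geq2$, which is fixed during the block and followed by Gaussian noise. Errors are measured in the worst case over $g$, and capacity is taken in the limit of a large bound on the distortion. We determine this capacity for every placement of CSI. It is $d/2$ if the transmitter knows $g$, $\max\{1,d/4\}$ if only the receiver does, and $\min\{1,2d/(d+4)\}$ if neither does. When $g$ is also H\"older smooth of order $s>1$, the first two capacities are $d/2$ and the third is $\min\{d/2,1+\frac d2(1-\frac1s)\}$. Hence receiver CSI can change the identification capacity of a time-invariant channel, and the sphere-packing rate $d/2$ can be out of reach even with receiver CSI. If the bi-Lipschitz map may change at every symbol, the capacity with receiver CSI is exactly $d/4$.
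\end{abstract}

\begin{IEEEkeywords}
deterministic identification, channel side information, compound channels, nonlinear channels
\end{IEEEkeywords}

\section{Introduction}

A transmission code lets the receiver recover which message was sent. An identification code, introduced by Ahlswede and Dueck \cite{AD}, has a smaller task: receiver $j$ must decide whether the message was $j$. A miss by the target receiver is a type-I error, and an acceptance by another receiver is a type-II error. With a randomized encoder, the number of messages is doubly exponential in the blocklength $n$. With a deterministic encoder and a Gaussian channel it grows like $2^{Rn\log n}$ \cite{SPBD}. All identification rates below refer to this scale.

For Gaussian channels with $d$ real dimensions per symbol, two rates recur. A test of the residual energy achieves $d/4$ \cite{SPBD}, and sphere packing gives the upper bound $d/2$ \cite{VDB}. The layered codes of \cite{galaxy,CDBW} recently closed this gap in favor of the packing bound.

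Li \emph{et al.} \cite{Li} asked whether identification keeps its advantage when the channel is unknown, and called this \emph{blind} identification. For the complex block fading channel $y_t=hx_t+N_t$, where $d=2$, they used each codeword as its own pilot and obtained the rate $1/2$. This equals the best rate then known with CSI, which they explained by the vanishing of the estimation error. Later results for fast fading \cite{VDB} and for unknown Gaussian channel parameters \cite{CDBW} also match the corresponding rates with CSI.

A code of positive rate, however, has to resolve differences between symbols that are a negative power of $n$. A vanishing estimation error need not be small enough for this. To find out when CSI matters, we keep the hypothesis of \cite{Li} that the gain is bounded above and below, and we drop linearity. The channel is $y_t=g(x_t)+N_t$, where $g$ changes distances by at most a factor $K$ in either direction. Such a map can combine fading with I/Q imbalance and invertible amplifier distortion.

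Table~\ref{tab} lists our results. They concern inputs in $[0,1]^d$ with $d\geq2$ and worst-case errors over $g$. Each entry is achievable for every $K$, and no larger rate is achievable for all $K$, even with fixed error rates whose sum is below one.

\begin{table}[htbp]
\caption{Identification capacities for $d\geq2$ (Theorems \ref{th:blind} and \ref{th:csi})}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Who knows $g$ & bi-Lipschitz $g$ & bi-Lipschitz $g$ of smoothness $s>1$\\ \hline
the transmitter, or both ends & $d/2$ & $d/2$\\
the receiver only & $\max\{1,d/4\}$ & $d/2$\\
neither end & $\min\{1,\frac{2d}{d+4}\}$ & $\min\{\frac d2,\,1+\frac d2(1-\frac1s)\}$
\end{tabular}
\end{table}

Thus blind identification attains $d/2$ exactly when $s>1$ and $s\geq d/2$. The channel of \cite{Li} falls in this range, and its rate improves from $1/2$ to the optimal value $1$. For one complex antenna and a general bi-Lipschitz gain, the capacity is $1$ with CSI and $2/3$ without it. For $d>2$, an informed receiver cannot reach $d/2$ on the bi-Lipschitz class, although there are codebooks of rate close to $d/2$ in which it can tell apart every \emph{pair} of words. Theorem~\ref{th:var} adds that for time-varying bi-Lipschitz maps known at the receiver, the classical rate $d/4$ is the capacity.

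Section II reviews earlier work and the techniques we borrow. Section III defines the model and treats blind identification. Section IV treats the channels with CSI, and Section V concludes.

\section{Background}

\subsection{Deterministic Identification}
Over a discrete memoryless channel, deterministic identification codes have exponential size, with an exponent given by the number of distinct rows of the channel matrix \cite{AD,SPBD2}. For continuous inputs and finite outputs, the capacity in the scale $n\log n$ lies between one quarter and one half of the lower Minkowski dimension of the square-root output set \cite{dim}. The upper value is attained for the additive white Gaussian noise channel \cite{CDBW} and for Bernoulli, Poisson and related channels \cite{bern}. The converses in these works compare two codewords at a time.

\subsection{Identification over Fading and Compound Channels}
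Fading with receiver CSI was studied in \cite{SPBD,VDB}. The closest results without CSI are the rate $1/2$ per complex symbol for block fading \cite{Li}, the rate $1/4$ per real symbol for fast fading with nonzero mean \cite{VDB}, and the capacity-achieving universal Gaussian code of \cite{CDBW}.

In a compound channel, one unknown member of a family acts on the whole block. For finite alphabets, revealing this member to the receiver does not change the transmission capacity \cite{LN}. Deterministic identification over such channels was studied in \cite{AC}. Our model is a compound channel with a continuous input and infinitely many unknown parameters.

\subsection{Techniques from Earlier Work}
Our codes use the idea of \cite{galaxy,CDBW} of placing successive layers on spheres and testing projections. Here constant composition keeps the layers on spheres after an unknown distortion. Lemma~\ref{le:chi} and the use of independent local perturbations are Ingster's method from nonparametric testing \cite{IS}.

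The converse with receiver CSI uses four further ideas. These are decorrelation by revealing random coordinates \cite{Mon,RT}, comparison with an erasure channel \cite{PW}, fixing values that are too likely \cite{GLMWZ}, and random nested partitions \cite{MN}. We prove the versions that we need.

\section{Identification over Nonlinear Channels \emph{without} CSI}

\subsection{Notations and Definitions}
Logarithms have base $2$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The noncentral distribution $\chi^2(r,\delta)$ has mean $r+\delta$ and variance $2r+4\delta$.

Fix $d\geq2$ and let $\XX=[0,1]^d$. The channel is
\begin{equation}
y_t=g(x_t)+N_t,\qquad x_t\in\XX,\quad t=1,\dots,n,
\end{equation}
with independent $N_t\sim\mathcal N(0,I_d)$. Let $\GG^1_K$ be the set of maps $g:\XX\to\RR^d$ with $|g|\leq K$ and
\begin{equation}\label{eq:bilip}
K^{-1}|x-x'|\leq|g(x)-g(x')|\leq K|x-x'|.
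\end{equation}
For $s>1$, put $s_0=\lceil s\rceil-1$. The class $\GG^s_K$ consists of those $g\in\GG^1_K$ whose partial derivatives up to order $s_0$ are bounded by $K$, and whose derivatives of order $s_0$ are H\"older continuous with exponent $s-s_0$ and constant $K$.

A code is a finite set $\CC\subset\XX^n$ with decoding regions $\DD_c$ such that
\begin{equation}\label{eq:code}
P(\DD_c\mid c,g)\geq1-\lambda_1,\qquad P(\DD_c\mid c',g)\leq\lambda_2
\end{equation}
for all distinct $c,c'\in\CC$ and all $g\in\GG^s_K$. Its rate is $R(\CC)=\log|\CC|/(n\log n)$. In a blind code nothing depends on $g$. With receiver CSI (Rx), the decoding region of each message may depend on $g$. With transmitter CSI (Tx), its codeword may depend on $g$. With full CSI both may.

Let $M^*_\bullet(n,K)$ be the largest number of messages in mode $\bullet$, for given $s,\lambda_1,\lambda_2$. We write $C_\bullet(s)=C$ if, for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
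\begin{equation}\label{eq:cap}
\inf_K\liminf_{n\to\infty}\frac{\log M^*_\bullet(n,K)}{n\log n}
=\inf_K\limsup_{n\to\infty}\frac{\log M^*_\bullet(n,K)}{n\log n}=C.
\end{equation}

In every proof, $k$ is a large fixed integer and
\[
b=\lceil n^{1/k}\rceil,\qquad \eta=\frac1{2dk^2}.
\]
We let $n\to\infty$ first and $k\to\infty$ last. Implied constants may depend on fixed parameters such as $d,s,k,K$, but not on $g$ or on the codewords. Cubes are parallel to the axes. The \emph{core} of a cube is the concentric cube whose side is shorter by the factor $1-\eta$.

Two sequences of laws are \emph{close} if their total variation distance tends to zero. Gaussian laws with identity covariance are close if their means differ by $o(1)$. By \eqref{eq:code}, the output laws of distinct codewords cannot be close. Divide $\XX$ into cubes of side about $n^{-1/2}/\log n$. For a fixed $g$, no two codewords can visit the same sequence of cubes. So in all four modes we have the packing bound
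\begin{equation}\label{eq:pack}
R(\CC)\leq d/2+o(1).
\end{equation}

\subsection{Three Lemmas}
The first lemma supplies all our codebooks. For $0\leq j<L\leq k$, let $\MA_{j,L}$ be the set of points
\[
x=\sum_{\ell=j+1}^La_\ell b^{-\ell},
\]
where each $a_\ell$ is a vector of $d$ even integers in $[0,b)$. It has $\Theta(b^{d(L-j)})$ elements. Let $x^{(\ell)}$ be the sum truncated after index $\ell$, so that $x^{(j)}=0$. Since the digits are even, $x^{(\ell)}\neq x'^{(\ell)}$ implies $|x-x'|\geq b^{-\ell}$. For a map $f$ satisfying \eqref{eq:bilip}, define
\[
u^f_\ell(x)=b^\ell\big(f(x)-f(x^{(\ell)})\big),\qquad E^f_\ell(c)=\sum_t|u^f_\ell(c_t)|^2 .
\]
Note that $|u^f_\ell|\leq K\sqrt d$.

\begin{Le}\label{le:layer}
Every $\MS\subset\MA_{j,L}^{n'}$ with $n'\leq n$ contains a set $\CC$ of size at least $2^{-O(n)}|\MS|$ with the following property. For distinct $c,c'\in\CC$ there is $\ell\in[j,L-1]$ such that $c_t^{(\ell)}=c_t'^{(\ell)}$ for all $t$, and $|c_t-c'_t|\geq b^{-\ell-1}$ for at least $n/\log n$ positions. For this $\ell$ and every $f$ satisfying \eqref{eq:bilip} and $E^f_\ell(c)=E^f_\ell(c')$,
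\begin{equation}\label{eq:margin}
\sum_t\big\langle f(c_t)-f(c'_t),\,u^f_\ell(c_t)\big\rangle\geq\frac{n\,b^{-\ell-2}}{2K^2\log n}.
\end{equation}
\end{Le}

\begin{proof}
For each $\ell$, join two words truncated at $\ell$ if they differ in fewer than $n/\log n$ positions. This graph has degree at most $2^n|\MA_{j,L}|^{n/\log n}=2^{O(n)}$, so it has a proper coloring with $2^{O(n)}$ colors. Let $\CC$ be a largest subset of $\MS$ on which the color is constant for every $\ell$. For $c\neq c'$, take the last $\ell$ at which their truncations agree. The truncations at $\ell+1$ are distinct and have the same color, which gives the first claim.

Put $u_t=u^f_\ell(c_t)$ and $u'_t=u^f_\ell(c'_t)$. Then $u_t-u'_t=b^\ell(f(c_t)-f(c'_t))$. Equal energies give $\sum_t\langle u_t-u'_t,u_t\rangle=\frac12\sum_t|u_t-u'_t|^2$. Hence the left side of \eqref{eq:margin} equals $\frac12b^\ell\sum_t|f(c_t)-f(c'_t)|^2$, and the first claim finishes the proof.
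\end{proof}

The next two lemmas serve the converses.

\begin{Le}\label{le:chi}
Let $V$ consist of independent centered blocks $V_i$ with $|V_i|\leq r_i$, and let $N$ be an independent standard Gaussian vector. If $\sum_ir_i^4\to0$, the laws of $V+N$ and $N$ are close.
\end{Le}

\begin{proof}
Their $\chi^2$-divergence is $\E e^{\langle V,V'\rangle}-1$, where $V'$ is an independent copy of $V$. The variables $\langle V_i,V'_i\rangle$ are independent, centered and bounded by $r_i^2$. By Hoeffding's lemma the divergence is at most $\exp(\sum_ir_i^4/2)-1$.
\end{proof}

\begin{Le}\label{le:cells}
Let $0\leq L<k$ and $T\geq1$. For every finite $\CC\subset\XX^n$ there are a subset $\CC'$, finitely many disjoint cubes of side at most $b^{-L}$, called cells, and a set of positions, called free, such that:
\begin{enumerate}
\item each word of $\CC'$ has at most $T$ symbols in each cell;
\item each free position $t$ has a cell whose core contains $c_t$ for all $c\in\CC'$;
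\item at every other position, $|c_t-c'_t|\leq\sqrt d/n$ for all $c,c'\in\CC'$.
\end{enumerate}
The loss of rate satisfies
\begin{equation}\label{eq:loss}
R(\CC)-R(\CC')\leq\frac{\log(b^{dL}+n/T)}{\log n}+\frac{(d+1)k}{T}+\frac{2d}k+o(1).
\end{equation}
\end{Le}

\begin{proof}
Take the nested grids of mesh $b^{-\ell}$, $0\leq\ell\leq k$, and shift them by one uniform vector in $[0,1)^d$. Call a symbol bad if it lies outside the core of its cube at some level below $k$. This has probability at most $kd\eta=1/(2k)$. By Markov's inequality, for some shift at least half of the words have at most $n/k$ bad symbols. Keep these words.

For each word, start with the cubes of level $L$ that meet $\XX$. Repeatedly split into $b^d$ parts any cube of level below $k$ that holds more than $T$ symbols, counted with multiplicity. At most $kn/T$ cubes are split. We record three items.
\begin{itemize}
\item The set of split cubes. For large $n$ there are at most $n^{(d+1)kn/T}$ possibilities.
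\item The final cube of each symbol. Given the first item, there are at most $\big((2b^L)^d+kb^dn/T\big)^n$ possibilities.
\item The bad positions and their cubes of level $k$. There are at most $2^n(2b^k)^{dn/k}$ possibilities.
\end{itemize}
Let $\CC'$ be a largest set of words with the same record. This gives \eqref{eq:loss}. The cells are the final cubes of level below $k$. A position is free if its symbol lies in a cell and is not bad. At every other position the record fixes a cube of side $b^{-k}\leq1/n$.
\end{proof}

\subsection{Asymptotic Analysis}

\begin{theo}\label{th:blind}
Let $d\geq2$. In the sense of \eqref{eq:cap},
\begin{align}
C_{\rm blind}(1)&=\min\Big\{1,\ \frac{2d}{d+4}\Big\},\label{eq:b1}\\
C_{\rm blind}(s)&=\min\Big\{\frac d2,\ 1+\frac d2\Big(1-\frac1s\Big)\Big\},\qquad s>1.\label{eq:bs}
\end{align}
The codes that approach these rates do not depend on $K$.
\end{theo}

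\begin{proof}
Throughout, $c$ is the word being tested and $c'$ is the word that was sent.

\emph{1) Achievability of \eqref{eq:b1}.}
Let $L$ be the largest integer with $dL<k$ and $(d+4)L+8<2k$. Put
\[
q=|\MA_{0,L}|=O(n/b),\qquad p=\Big\lfloor\frac n{q\log n}\Big\rfloor,\qquad w=\lfloor n/q\rfloor-p.
\]
Each of the $q$ symbols is sent $p$ times in a common pilot sequence. For the remaining part, apply Lemma~\ref{le:layer} to the words that contain each symbol exactly $w$ times. Unused positions are padded. There are at least $q^{qw}(n+1)^{-q}$ such words and $qw=n-o(n)$, so the rate tends to $dL/k$. As $k\to\infty$ this tends to \eqref{eq:b1}. The words are permutations of each other, so \eqref{eq:margin} holds with $f=g$ for \emph{every} $g\in\GG^1_K$.

Let $\hat g(a)$ be the average pilot output for the symbol $a$. Let $\bar y_a$ be the average output over the non-pilot positions with $c_t=a$. The receiver computes
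\[
mse=\frac{pw}{p+w}\sum_a|\hat g(a)-\bar y_a|^2
\]
and accepts if $mse\leq dq+\sqrt q\log n$. This metric has law $\chi^2(dq,\delta)$, where
\[
\delta=\frac{pw}{p+w}\sum_a|D_a|^2,\qquad D_a=\frac1w\sum_{t:\,c_t=a}\big(g(c_t)-g(c'_t)\big).
\]
If $c'=c$, then $\delta=0$. Otherwise the left side of \eqref{eq:margin} is at most $K\sqrt d\,w\sum_a|D_a|$, so $\sum_a|D_a|\geq qb^{-L-2}$ for large $n$. By the Cauchy--Schwarz inequality,
\[
\delta\geq\tfrac12pq\,b^{-2L-4}=\Omega\big(b^{k-2L-4}/\log n\big).
\]
By the choice of $L$, this exceeds $\sqrt q=\Theta(b^{dL/2})$ by a power of $n$. Chebyshev's inequality shows that both error rates vanish, uniformly over $\GG^1_K$.

\emph{2) Achievability of \eqref{eq:bs}.}
Put $\kappa=\min\{s-1,1\}$ and
\[
L=\lfloor k/2\rfloor-3,\qquad m=\Big\lceil\frac{L+3}s\Big\rceil,\qquad
j=\max\Big\{\Big\lceil\frac3\kappa\Big\rceil,\ m-\Big\lfloor\frac{k-1}d\Big\rfloor\Big\}.
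\]
For large $k$ we have $j\leq m<L$. Use the alphabet $\MA_{j,L}$, and call the cubes $x^{(m)}+[0,b^{-m}]^d$ patches. Their number is $q=\Theta(b^{d(m-j)})=O(n/b)$. In each patch, the pilots form a regular grid of $\lceil s\rceil^d$ points, each sent $p=\lfloor n/(q\log n)\rfloor$ times.

Take the words that visit every patch $w=\lfloor n/q\rfloor-\lceil s\rceil^dp$ times. Each $E^\id_\ell$ takes only polynomially many values, so we can fix all these energies at a polynomial loss in size. Then apply Lemma~\ref{le:layer}. The rate tends to $d(L-j)/k$, which tends to \eqref{eq:bs} as $k\to\infty$.

On each patch, let $\hat g$ interpolate the pilot averages by a polynomial of degree at most $s_0$ in each variable. The interpolation weights are bounded, and Taylor polynomials of order $s_0$ are reproduced exactly. Hence $|\E\hat g-g|=O(b^{-ms})=O(b^{-L-3})$ on the patch. The receiver forms the $d\times d$ matrices
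\[
S_\ell=\sum_t\big(\hat g(c_t)-y_t\big)\,u^\id_\ell(c_t)^\top,\qquad j\leq\ell<L,
\]
and accepts if $|S_\ell|\leq nb^{-L-2}$ for all $\ell$. We have
\[
\E|S_\ell-\E S_\ell|^2=O(n+qw^2/p)=O(n\log n),
\]
whereas the threshold is $\Omega(b\sqrt n)$. If $c'=c$, then $|\E S_\ell|=O(nb^{-L-3})$, so the type-I error rate vanishes.

Now let $c'\neq c$, and take $\ell$ from Lemma~\ref{le:layer}. The matrix $G=Dg(0)$ has an inverse of norm $O(1)$, by \eqref{eq:bilip}. The alphabet lies in $[0,b^{-j}]^d$, where $|Dg-G|=O(b^{-j\kappa})=O(b^{-3})$. Since $|c_t-c'_t|=O(b^{-\ell})$, inequality \eqref{eq:margin} for $f=\id$ gives
\[
\operatorname{tr}(G^{-1}\E S_\ell)=\sum_t\langle c_t-c'_t,u^\id_\ell(c_t)\rangle+O(nb^{-\ell-3})\geq\frac{nb^{-L-1}}{3\log n}.
\]
Thus $|\E S_\ell|$ is eventually more than twice the threshold, and the type-II error rate vanishes.

\emph{3) The upper bound $1+\frac d2(1-\frac1s)$ for all $s\geq1$.}
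We assign to each word $c$ a channel $g_c$ under which its output mean has a short description.

Choose sets of positions $I_0\subset\dots\subset I_k$ such that the symbols at $I_\ell$ have mutual distances at least $b^{-\ell}$, and $I_\ell$ is maximal with this property. Let $I_{k+1}$ contain all positions. The level of $t$ is the least $\ell$ with $t\in I_\ell$. A position of level $\ell\geq1$ has a parent $t^*\in I_{\ell-1}$ with $|c_t-c_{t^*}|<b^{1-\ell}$. Its offset under a map $g$ is $g(c_t)-g(c_{t^*})$. At level $0$, the offset is $g(c_t)$.

Fix a smooth function $\beta$ with $\beta(0)=1$, supported in the open ball of radius $1/2$. Start from the identity. For $\ell=0,\dots,k$ in turn, add the term $v_t\,\beta(b^\ell(x-c_t))$ for each $t$ of level $\ell$. Choose $|v_t|\leq\sqrt d\,b^{-s\ell-1}$ so that the offset of $t$ falls in $b^{-s\ell-1}\mathbb Z^d$. The terms of one level have disjoint supports and vanish at the other symbols of $I_\ell$. So they preserve the offsets of earlier levels, and their sum has H\"older norm $O(1/b)$ of order $s$. The final map $g_c$ lies in $\GG^s_K$ whenever $K\geq2d$ and $n$ is large.

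For each $t$, record its level, its parent, and its offset under $g_c$ rounded to the grid of mesh $n^{-1/2}/b$. An offset of level $\ell$ has size $O(b^{1-\ell})$. For $\ell\leq k$ the number of rounded values is therefore
\[
O\bigg(\Big(1+\frac{b^{2-\ell}}{\max\{b^{-s\ell},n^{-1/2}\}}\Big)^d\bigg)=O\big(b^{2d}n^{\frac d2(1-\frac1s)}\big),
\]
because $\max\{x,y\}\geq x^{1/s}y^{1-1/s}$. At level $k+1$ there are $O(1)$ values. The parent takes at most $n$ values. Hence a code whose rate exceeds $1+\frac d2(1-\frac1s)+\frac{2d+1}k$ has, for large $n$, two words $c\neq c'$ with the same record.

Summing offsets along the chain of parents gives $|g_c(c_t)-g_{c'}(c'_t)|=O(n^{-1/2}/b)$ for all $t$. So $P(\cdot\mid c,g_c)$ and $P(\cdot\mid c',g_{c'})$ are close. This contradicts \eqref{eq:code}, since $\DD_c$ is the same for both channels. Together with \eqref{eq:pack}, this proves \eqref{eq:bs}, and it proves \eqref{eq:b1} for $d\geq4$.

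\emph{4) The upper bound $2d/(d+4)$ for $s=1$ and $d<4$.}
Apply Lemma~\ref{le:cells} with $L=\lfloor2k/(d+4)\rfloor+1$ and $T=nb^{-dL}$. For large $k$ we have $dL<k$, so $T\to\infty$. If the rate exceeds $\frac{2d}{d+4}+\frac{3d+1}k$ and $n$ is large, then $\CC'$ contains two words $c\neq c'$.

For $U\in SO(d)$ we define a map of $[-1,1]^d$ onto itself in two steps. First apply $x\mapsto\sigma(\|x\|_\infty)x/\|x\|_\infty$, where $\sigma$ is piecewise linear with
\[
\sigma(0)=0,\qquad\sigma(1-\eta)=\frac{1-\eta}{2\sqrt d},\qquad\sigma(1)=1.
\]
Then apply $x\mapsto e^{\zeta(|x|)A}x$. Here $A$ is skew-symmetric with $e^A=U$ and operator norm at most $\pi$. The function $\zeta$ equals $1$ on $[0,\frac12]$, equals $0$ on $[1,\infty)$, and is linear in between. The second step preserves $|x|$, and replacing $A$ by $-A$ inverts it. So the composition is bi-Lipschitz with a constant depending only on $d$ and $k$. It fixes the boundary and equals $Ux/(2\sqrt d)$ on the core.

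Let $g$ be a rescaled copy of this map on each cell, with independent uniform $U$, and the identity elsewhere. Splitting line segments at cell boundaries shows that $g$ and $g^{-1}$ keep the same Lipschitz bound globally. Thus $g\in\GG^1_K$ for some $K=K(d,k)$.

Since $\E U=0$, at a free position both $\E g(c_t)$ and $\E g(c'_t)$ equal the center of the cell. At the other positions they differ by $O(1/n)$. So the mean outputs of $c$ and $c'$ differ by $o(1)$. For either word, the deviations from the mean are independent across cells. A cell $Q$ holding $n_Q\leq T$ symbols gives a block of squared norm at most $dn_Qb^{-2L}$, and
\[
\sum_Q(dn_Qb^{-2L})^2\leq d^2nTb^{-4L}=d^2n^2b^{-(d+4)L}\to0.
\]
By Lemma~\ref{le:chi}, the output laws of $c$ and $c'$, averaged over $g$, are close. This contradicts \eqref{eq:code}.
\end{proof}

\begin{re}
For $d\leq4$, the constellation in Part 1 has spacing about $n^{-2/(d+4)}$. This is the minimax separation for \emph{testing} a Lipschitz function \cite{IS}. It is much smaller than the minimax error $n^{-1/(d+2)}$ for \emph{estimating} one \cite{Stone}. The receiver therefore identifies its word at a resolution finer than that of its channel estimate.
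\end{re}

\begin{re}
Consider the model of \cite{Li}, with errors averaged over a complex coefficient $h$ with $P(h=0)=0$. Scale $\XX$ to meet the power constraint, and append one symbol to equalize the powers. Outside an event of arbitrarily small probability, the resulting linear map lies in some fixed class $\GG^2_K$. So \eqref{eq:bs} gives the rate $1$, in place of $1/2$ in \cite[Theorem 1]{Li}. This is optimal, because codewords must be at distance $\Omega(1)$ inside a ball of radius $O(\sqrt n)$ in $\RR^{2n}$.
\end{re}

\section{Identification over Nonlinear Channels \emph{with} CSI}

\subsection{Mixtures of Codewords}
A receiver that knows $g$ can distinguish any two words whose distance tends to infinity. A converse below $d/2$ must therefore play one codeword against a mixture of many others. The next lemma selects the mixture. It does so before the channel is chosen, which lets us fit the channel to the mixture afterwards.

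\begin{Le}\label{le:mix}
Fix $A,\gamma,\epsilon>0$. Let $X=(X_1,\dots,X_n)$, where each $X_t$ takes at most $n^A$ values. Let $Z_1,\dots,Z_r$ be functions of $X$, and suppose that $H(X)\geq r/\gamma+\epsilon n\log n$. For large $n$ there is a law $\nu$ on the support of $X$, not a point mass, such that:
\begin{enumerate}
\item under $\nu$, each $Z_i$ is either constant or has no value of probability above $\gamma$;
\item for any maps $f_t$, each with range in a ball of radius $n^{-1/4-\epsilon}$ in $\RR^d$, the law of $(f_t(X_t)+N_t)_t$ under $\nu$ is close to that of $(\E_\nu f_t(X_t)+N_t)_t$, uniformly in the maps.
\end{enumerate}
\end{Le}

\begin{proof}
Put $p=n^{-1/2-\epsilon}$ and $i_0=\lfloor1/(p\log n)\rfloor$. Let $S$ be a random set containing each position independently with probability $p$, and define
\[
\Gamma(\nu)=\sum_tI_\nu\big(X_t;X_{S\cap[1,t)}\mid S\big).
\]

We reveal information about $X$ in $i_0$ rounds of two phases each. In the first phase, as long as some $Z_i$ is conditionally nonconstant and has a value $z$ of conditional probability above $\gamma$, we ask whether $Z_i=z$. Each question shrinks the support, so this phase ends. In the second phase, we draw a fresh copy of $S$ and reveal $S$ and $X_S$. Let $\nu_i$ be the conditional law of $X$ after the first phase of round $i$. It always has property 1.

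Each question is answered yes with conditional probability above $\gamma$, and each of the $r$ functions receives at most one yes. So the expected number of questions is at most $r/\gamma$. The second phases reveal at most $i_0pnA\log n\leq An$ bits on average. By the chain rule, $\E H(\nu_i)\geq\epsilon n\log n-An$. Since $H(\nu_i)\leq An\log n$, the law $\nu_i$ is not a point mass with probability at least $\epsilon/(2A)$.

The expected sum of the conditional entropies of the $X_t$ starts at no more than $An\log n$ and never increases. The second phase of round $i$ lowers it by at least $\E\Gamma(\nu_i)$. Hence some round satisfies
\[
p\,\E\Gamma(\nu_i)\leq\frac{pAn\log n}{i_0}=O(n^{-2\epsilon}\log^2n).
\]
By Markov's inequality, some realization $\nu$ of $\nu_i$ is not a point mass and has $p\Gamma(\nu)=o(1)$.

We verify property 2 for this $\nu$. Let $\phi_u$ be the density of $\mathcal N(u,I_d)$, and let $P,Q$ be laws on a finite subset of the ball of radius $\rho=n^{-1/4-\epsilon}$ about $0$. The difference of their output densities is $\sum_u(P(u)-Q(u))(\phi_u-\phi_0)$. By convexity, the $\chi^2$-divergence of the outputs is at most
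\[
\|P-Q\|_1^2\max_{|u|,|v|\leq\rho}\int\frac{(\phi_u-\phi_0)^2}{\phi_v}.
\]
The integral equals $e^{|u-v|^2}-2e^{\langle v-u,v\rangle}+e^{|v|^2}=O(\rho^2)$. By Pinsker's inequality, the channel contracts relative entropy by a factor $O(\rho^2)\leq p$. Thus $Y_t=f_t(X_t)+N_t$ satisfies
\begin{equation}\label{eq:sdpi}
I(W;Y_t)\leq p\,I(W;X_t)
\end{equation}
for every Markov chain $W-X_t-Y_t$, whatever the law of $(W,X_t)$.

The right side of \eqref{eq:sdpi} is the information passed by an erasure channel that delivers $X_t$ with probability $p$. Replace $Y_1,\dots,Y_{t-1}$ by such erasure outputs one at a time, using \eqref{eq:sdpi} conditionally on the other outputs. This gives $I(X_t;Y_1,\dots,Y_{t-1})\leq I(X_t;X_{S\cap[1,t)}\mid S)$. One more use of \eqref{eq:sdpi} yields
\[
D\Big(P_Y\,\Big\|\prod_tP_{Y_t}\Big)=\sum_tI(Y_t;Y_1,\dots,Y_{t-1})\leq p\,\Gamma(\nu)=o(1).
\]
So $P_Y$ is close to $\prod_tP_{Y_t}$. Since $n(2\rho)^4\to0$, Lemma~\ref{le:chi} shows that this product is close to the Gaussian law in property 2.
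\end{proof}

\subsection{Asymptotic Analysis}

\begin{theo}\label{th:csi}
Let $d\geq2$. In the sense of \eqref{eq:cap}, $C_{\rm full}(s)=C_{\rm Tx}(s)=d/2$ for $s\geq1$, and $C_{\rm Rx}(s)=d/2$ for $s>1$. For $s=1$,
\begin{equation}\label{eq:rx}
C_{\rm Rx}(1)=\max\{1,\ d/4\}.
\end{equation}
\end{theo}

\begin{proof}
\emph{1) The value $d/2$.}
The upper bound is \eqref{eq:pack}. For $s>1$ with receiver CSI, repeat Part 2 of the proof of Theorem~\ref{th:blind} with $\hat g=g$ and $j=\lceil3/\kappa\rceil$, omitting the pilots and the constraint on patches. The rate $d(L-j)/k$ tends to $d/2$.

Suppose that the transmitter knows $g$, and let $x_0$ be the center of $\XX$. By invariance of domain, $g$ maps the interior of $\XX$ to an open set. The image of the boundary is at distance at least $1/(2K)$ from $g(x_0)$. So $g(\XX)$ contains the open ball of that radius about $g(x_0)$. By inverting $g$, the transmitter can realize the affine channel
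\[
x\mapsto g(x_0)+\frac{x-x_0}{2K\sqrt d}.
\]
These maps lie in $\GG^d_{K'}$ for some $K'=K'(d,K)$. The blind code for $s=d$ has rate approaching $d/2$.

\emph{2) Achievability of \eqref{eq:rx}.}
For the rate $1$, take the constant-composition words from Part 1 of the proof of Theorem~\ref{th:blind}, now with $L=\lfloor k/d\rfloor-3$. Accept $c$ if
\[
\Big|\sum_t\langle g(c_t)-y_t,u^g_\ell(c_t)\rangle\Big|\leq nb^{-L-2}\qquad\text{for all }\ell<L.
\]
Each sum has variance $O(n)$, and the threshold is $\Omega(b\sqrt n)$. All means are zero if $c$ was sent. Otherwise, by \eqref{eq:margin}, one mean exceeds twice the threshold. Both error rates vanish.

For the rate $d/4$, take the largest $L$ with $4L<k$ and apply Lemma~\ref{le:layer} to $\MA_{0,L}^n$. Accept $c$ if $\sum_t|y_t-g(c_t)|^2\leq dn+\sqrt n\log n$. This sum has law $\chi^2(dn,\delta)$. We have $\delta=0$ if $c$ was sent, and $\delta\geq nb^{-2L}/(K^2\log n)$ otherwise. The latter exceeds $\sqrt n$ by a power of $n$, so both error rates vanish.

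\emph{3) Converse of \eqref{eq:rx}.}
Suppose that, for infinitely many $n$, there is a code $\CC$ of rate at least $\max\{1,d/4\}+(4d+5)/k$. We derive a contradiction when $K$ exceeds a constant depending only on $d,k,\lambda_1,\lambda_2$. Put
\[
L=\lfloor k/4\rfloor+1,\quad T=k^2,\quad\tau=\frac1{200T},\quad\theta=\Big(\frac\tau{\sqrt d}\Big)^d,\quad
\gamma=\min\Big\{\frac15,\frac{1-\lambda_1-\lambda_2}2\Big\}.
\]
For large $n$, Lemma~\ref{le:cells} gives a subcode $\CC'$ of rate at least $3/k$. Fix an integer $m\geq\max\{8/\eta,2\sqrt d/\tau\}$, independent of $n$, so large that $J=\lceil\log n/\log m\rceil$ eventually satisfies
\begin{equation}\label{eq:m}
J\log(4T/\theta)\leq\frac{\log n}k,\qquad\frac J\gamma\leq\frac{\log n}k.
\end{equation}

\emph{Step A: nested boxes.}
The cells are the boxes of depth $0$. Given a box $B$ of depth less than $J$, lay over it a uniformly shifted grid whose mesh is $1/m$ times its side. Between $m^d/2$ and $m^d$ grid cubes meet the core of $B$. For each of the at most $T$ free positions $t$ of the cell, give the label $t$ to $\lfloor\theta m^d\rfloor$ of these cubes, chosen at random without replacement. The labeled cubes are the children of $B$. All boxes use independent randomness.

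Say that a word fits if, at each depth $1,\dots,J$, every free symbol lies in the core of a box, and that box is labeled by the first free position whose symbol it contains. Suppose that a word fits up to some depth, and consider a box of that depth holding $u\geq1$ free symbols. They all fall in cores of grid cubes with probability at least $1-Td\eta=1/2$. The occupied cubes then need distinct labels, and they receive them with probability at least $(\theta/2)^u$. So each word fits with probability at least $(\theta/4)^{nJ}$.

Fix boxes for which at least this fraction of $\CC'$ fits. For free $t$, let $Z_{j,t}$ be the box of depth $j$ that contains the $t$-th symbol of a fitting word. Losing a further factor of at most $T^{nJ}$, pass to a subcode $\CC''$ on which the label of each $Z_{j,t}$ is constant. If this label is $t'$, then $Z_{j,t}=Z_{j,t'}$ throughout $\CC''$. By \eqref{eq:m}, $R(\CC'')\geq2/k$.

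\emph{Step B: the mixture.}
Draw a word uniformly from $\CC''$. For free $t$, let $X_t$ be the center of $Z_{J,t}$. For other $t$, let $X_t$ be the $t$-th symbol of one fixed word of $\CC''$. In both cases $X_t$ is within $\sqrt d/n$ of the actual symbol. The identity map belongs to the class, so distinct codewords are at distance $\Omega(1)$. Hence $X$ determines the word, and $H(X)\geq(2/k)\,n\log n$.

There are at most $nJ$ functions $Z_{j,t}$ with $1\leq j\leq J$. By \eqref{eq:m}, Lemma~\ref{le:mix} applies to them with $A=d+1$ and $\epsilon=1/(8k)$. Let $\nu$ be the resulting law on $\CC''$, and let $c$ be a word in its support. Some $Z_{J,t}$ is nonconstant under $\nu$, so $\nu(c)\leq\gamma$. We now construct a channel that maps $c$ to the mean of this mixture.

\emph{Step C: new places for the boxes.}
In each box, use coordinates in which it is $[-\frac12,\frac12]^d$. Assign to the free positions of each cell points $z_t$ with $|z_t|\leq1/8$ and mutual distances at least $1/(4T)=50\tau$. Give each child $B$ a vector $a(B)$ with $|a(B)|\leq\tau$, so that siblings with the same label receive distinct points of a grid of mesh $2/m$. The choice of $\theta$ leaves room for this.

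Suppose that $Z_{j,t}$ has label $t$ and is nonconstant under $\nu$. Let $B_0$ be its value at $c$. No value has probability above $1/5$. So the other boxes of depth $j$ and label $t$ can be divided into two families with probabilities $\pi_+,\pi_-\geq1/4$. Fix a unit vector $e$, put $v=\E_\nu[a(Z_{j,t})\mid Z_{j,t}\neq B_0]$, and define
\[
a'(B_0)=0,\qquad a'(B)=a(B)-v\pm\frac{3\tau}{\pi_\pm}e\quad\text{for $B$ in the family $\pm$}.
\]
Then $\E_\nu a'(Z_{j,t})=0=a'(B_0)$. Do this for all such pairs $(j,t)$, and put $a'=a$ on the remaining boxes. For every $j$ and every free $t$ we obtain
\begin{equation}\label{eq:mean}
\E_\nu a'(Z_{j,t})=a'\big(Z_{j,t}(c)\big).
\end{equation}

A child $B$ with label $t$ will be moved so that its center is $z_t+a'(B)$. We have $|a'|\leq14\tau$, and the vectors assigned to $B_0$ and to the two families are at least $\tau$ apart. Hence the new centers of any two siblings differ by at least $2/m$ in some coordinate. The moved children lie in $[-\frac14,\frac14]^d$.

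\emph{Step D: the channel.}
For a box $B$, let $B^+$ be the closed concentric cube whose side is shorter by the factor $1-\eta/2$. The cubes $B'^+$ of the children $B'$ of $B$ have mutual gaps of at least $\eta/(2m)$, and they stay at least $\eta/8$ inside $B^+$. This holds both before and after the move.

There is a diffeomorphism $\varphi_B$ of $\RR^d$ that is the identity outside $B^+$ and translates each $B'^+$ to its new place. To obtain it, shrink these cubes about their centers, carry them one at a time along paths that avoid the others, and expand them again. Such paths exist because $d\geq2$, with temporary stops if a destination is occupied. A map that serves one pair of initial and final configurations also serves all nearby pairs after composition with small bump perturbations. The admissible pairs form a compact set. So $\varphi_B$ and its inverse can be given a Lipschitz constant $K_0$ depending only on $d,k,m$.

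Let $\Phi_j$ be the composition of the $\varphi_B$ over all boxes of depth $j$, which have disjoint supports. Put
\[
g=\Phi_0\circ\Phi_1\circ\dots\circ\Phi_{J-1}.
\]
Each $\varphi_B$ preserves $B^+$, and the map of its parent is a translation on $B^+$. Therefore $Dg(x)=D\varphi_B(x)$, where $B$ is the deepest box of depth below $J$ with $x\in B^+$. If there is no such box, $g$ is the identity near $x$. Thus the distortions of different depths do not multiply, and $g\in\GG^1_K$ for $K\geq\max\{K_0,2d\}$.

If the cell of a free position $t$ has side $\rho$, the construction gives
\[
g(X_t)=\mathrm{const}_t+\sum_{j=1}^J\rho\,m^{1-j}a'(Z_{j,t})\qquad\text{on }\CC''.
\]
By \eqref{eq:mean}, $\E_\nu g(X_t)=g(X_t(c))$. The same is true at the other positions, where $X_t$ is constant.

The map $g$ preserves each cell. So $g(X_t)$ ranges over a ball of radius $\sqrt d\,b^{-L}\leq n^{-1/4-\epsilon}$, and property 2 of Lemma~\ref{le:mix} applies. Replacing $X$ by the actual word changes each output mean by $O(n^{-1/2})$. We conclude that
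\[
\sum_{c'}\nu(c')P(\cdot\mid c',g)\quad\text{and}\quad P(\cdot\mid c,g)
\]
are close. Both laws use the same channel $g$. Evaluating them on the decoding region of $c$ for this channel gives $1-\lambda_1\leq\gamma+\lambda_2+o(1)$, which contradicts the choice of $\gamma$.
\end{proof}

\subsection{Time-Varying Distortion}
The rate $1$ in \eqref{eq:rx} relies on the same map acting at every position. Without this, only the rate of the residual energy test remains.

\begin{theo}\label{th:var}
Let $d\geq2$ and $y_t=g_t(x_t)+N_t$. Suppose that $g_1,\dots,g_n\in\GG^1_K$ are arbitrary and known only at the receiver. With errors maximized over these sequences, the capacity in the sense of \eqref{eq:cap} is $d/4$.
\end{theo}

\begin{proof}
The code of rate $d/4$ in Part 2 of the preceding proof uses only \eqref{eq:bilip} at each position, so it still applies.

For the converse, give each position its own copy of $\RR^d$ and its own independently shifted grid of mesh $b^{-L}$, with $L=\lfloor k/4\rfloor+1$. All symbols of a word lie in cores with probability at least $2^{-n}$. Fix good shifts, and then fix the cube visited at each position. This costs at most $dL/k+o(1)$ in rate.

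A code of rate at least $d/4+(d+4)/k$ thus has a subcode of rate at least $3/k$ in which every position is free and alone in its cell. Steps A--D apply without change. They produce one map $g_t$ on each copy of $\RR^d$ and the same contradiction.
\end{proof}

\begin{re}
For one complex antenna, Theorem~\ref{th:var} gives the capacity $1/2$, which is the rate obtained in \cite{Li} from the residual energy. Layered codes double that rate on linear channels. Under arbitrary time-varying bi-Lipschitz distortion, no code improves on it for all $K$, even with perfect receiver CSI.
\end{re}

\section{Conclusion}
We determined the deterministic identification capacity of Gaussian channels with an unknown bi-Lipschitz gain in dimension $d\geq2$, for every smoothness $s\geq1$ and every placement of CSI. Blind identification loses nothing against full CSI exactly when $s>1$ and $s\geq d/2$. For $s=1$ and $d>2$, even an informed receiver stays below the packing bound, because the channel can move a codeword to the mean of its competitors.

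For $s>1$, our formulas hold for each fixed $K\geq2d$. For $s=1$, the upper bounds $2d/(d+4)$, $\max\{1,d/4\}$ and $d/4$ are approached as $K$ grows, and we have not determined the corresponding capacities at a fixed $K$. The results are asymptotic, and the finite-length behavior of these codes also remains open.

\end{document}
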